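\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{xspace}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\congest}{\textnormal{\textsf{CONGEST}}\xspace}
\newcommand{\local}{\textnormal{\textsf{LOCAL}}\xspace}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof for Distributed Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Load balancing is the task of sending each weighted client of an $n$-vertex
bipartite graph to a neighboring server so that the vector of server loads has
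small norm.

\medskip

Assadi, Bernstein, and Langley [DISC 2020] gave randomized algorithms that
approximate all $\ell_p$-norms at once within a constant factor, in
$O(\log^5 n)$ \congest rounds for unit weights and in $O(\log^3 n)$ \local
rounds for general weights. Both rest on a distributed subroutine that removes
short augmenting paths.

\medskip

We give a short, self-contained proof of one statement that contains both
results. Under the same assumptions (every vertex knows $n$ and the largest
weight), a randomized \congest algorithm finds, with high probability, an
$8$-approximation for all $\ell_p$-norms and general weights in
$O(\log^2 n\log\log n)$ rounds. It runs two local rules in turn:
\begin{itemize}
\item Clients split themselves in proportion to a negative power of the servers'
load estimates, and each server moves its estimate toward its actual load.
\item Clients draw random slots on the servers, and clients that collide draw
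again.
\end{itemize}
The proof needs no matching subroutine, no search for the optimal load, and no
structural facts about optimal assignments.
\end{abstract}

\section{Introduction}

An instance of \emph{load balancing} is a bipartite graph with weighted
\emph{clients} on one side and \emph{servers} on the other. Each client must
choose a neighboring server, and the total weight that a server receives is its
\emph{load}. One may wish to minimize the largest load, another $\ell_p$-norm of
the loads, or all of these norms at once. The last goal is the \emph{all-norm}
problem. In the distributed version, the graph is also the communication
network.

For unit weights, Czygrinow et al.~\cite{CHSW12} obtained a $2$-approximation in
$O(\Delta^5)$ rounds on graphs of maximum degree $\Delta$, and Halld\'orsson et
al.~\cite{HKPR18} obtained an $O(\log n/\log\log n)$-approximation in
$\polylog(n)$ rounds. Assadi, Bernstein, and Langley~\cite{ABL20} were the first
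to reach a constant ratio in $\polylog(n)$ rounds. Their algorithms solve the
all-norm problem in $O(\log^5 n)$ \congest rounds for unit weights and in
$O(\log^3 n)$ \local rounds for general weights.

Their proof has several layers. For each guess of the optimal load, they call
the algorithm of Lotker et al.~\cite{LPP15}, as extended in~\cite{HKPR18}, to
remove all augmenting paths of logarithmic length. An expansion lemma then shows
that a large enough guess leaves no client unassigned. The all-norm guarantee
comes from the structure of optimal assignments. Weights require weight classes,
copies of clients, cycle canceling, and a second use of the subroutine.

Later work gives better ratios. Ahmadian et al.~\cite{ALPZ21} use a primal-dual
method to find a nearly optimal \emph{fractional} assignment, for any symmetric
nondecreasing convex objective and precision $\eta$, in
$O(\eta^{-3}\log n\log^2\Delta)$ rounds. Bernstein, Gupta, and Wang~\cite{BGW26}
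observe that this can be rounded in \congest to a $(2+\eta)$-approximation of
the largest load, also for weighted clients. They reach the same ratio on
unrelated machines by solving mixed packing-covering programs. Their rounding
follows Shmoys and Tardos~\cite{ST93} and Li~\cite{Li23}, and it again calls a
distributed matching algorithm on an expanding graph. In the streaming model,
the all-norm problem has been treated with multiplicative weights and nested
hierarchies of matchings~\cite{ABL23}.

This leaves a question about the original theorem: \emph{does a constant
approximation need any of this machinery?}

\subparagraph{Our contribution.} We show that it does not.

\begin{result}[Formalized in Theorem~\ref{thm:main}]\label{res:main}
If every vertex knows $n$ and the largest weight, then an $8$-approximation to
weighted all-norm load balancing can be computed with high probability in
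$O(\log^2 n\log\log n)$ rounds of the \congest model.
\end{result}

The assumptions are those of~\cite{ABL20}, so Result~\ref{res:main} implies
Theorems~1--4 of that paper. It also recovers the constants proved there for
unit weights, which are $8$ for the largest load and $24$ for all norms. We do
not match the ratio $2+\eta$ mentioned above, and we do not treat the variant
with replication from the appendix of~\cite{ABL20}.

The proof has three steps. Each server $s$ holds an estimate $h(s)$ of its load,
and each client splits itself among its neighbors in proportion to $h(s)^{-K}$,
where $K=\Theta(\log^2 n)$.
\begin{enumerate}
\item If the estimates are close to the loads they induce, then these loads are
nearly optimal in every $\ell_p$-norm (Section~\ref{sec:structure}).
\item Replacing each estimate by a weighted geometric mean of itself and the load
is a contraction, so such estimates are found by iterating
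(Section~\ref{sec:fractional}).
\item To round, servers cut their shares into lightly filled slots, and clients
draw random slots until no two collide (Section~\ref{sec:weighted}).
\end{enumerate}
Weighted clients go through the same steps as unweighted ones. The only outside
facts used are elementary inequalities such as those of Jensen and H\"older.

\subparagraph{Origins of the ideas.} The individual tools are known.
Proportional splitting with multiplicative updates at the servers was used by
Agrawal et al.~\cite{AZM18}, whose method inspired~\cite{ALPZ21}, the closest
precursor of our fractional stage. Our update is an instance of the Sinkhorn
iteration for unbalanced transport, and the proof that it contracts is that of
Chizat et al.~\cite{CPSV18}. Slots come from~\cite{ST93}, the idea of leaving
slack in them from~\cite{Li23}, and the form of the resulting $\ell_p$ bound
from Azar et al.~\cite{AERW04}. Redrawing after a collision is the parallel
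algorithm of Moser and Tardos~\cite{MT10}. We analyze it with the layered
witnesses of Kolipaka and Szegedy~\cite{KS11}, counted in the manner of
Pegden~\cite{Peg14}. What we add is the observation that a single exponent $K$
serves all norms, and that resampling can replace the matching subroutine.
Everything we need from these works is proved below.

\subparagraph{A sequential algorithm.} The same approach gives a deterministic
$8$-approximation on graphs with $m$ edges in $O(m\log^2 n\log\log n)$ time, if
real arithmetic, including $\exp$, $\ln$ and floor, has unit cost
(Corollary~\ref{cor:sequential}). The sequential algorithm of~\cite{ABL20} takes
$O(m\log^3 n)$ time and does not need this convention.

\section{Preliminaries}\label{sec:prelim}

\subparagraph{Notation.} The graph $G=(C\cup S,E)$ has clients $C$, servers $S$,
$n$ vertices and $m$ edges. We write $N(v)$ for the neighbors of $v$. We assume
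that no vertex is isolated, since an isolated client cannot be served and an
isolated server plays no role. For positive vectors $g,h$ indexed by $S$, let
\[
  d(g,h)=\max_{s\in S}\,\lvert\ln g(s)-\ln h(s)\rvert .
\]
This is a metric, known as the Thompson metric. Throughout, we fix
\[
  \eps=1/30,\qquad P=\lceil 30\ln n\rceil,\qquad K=P^2,
  \qquad\text{so that}\quad n^{1/P}\le e^{\eps}.
\]

\subparagraph{Load balancing.} Client $c$ has a positive integer weight $w(c)$,
and $W$ is the largest weight. An \emph{assignment} $A$ picks a server
$A(c)\in N(c)$ for every client. Its loads are $L_A(s)=\sum_{c:A(c)=s}w(c)$. It
is an \emph{all-norm $\alpha$-approximation} if
$\norm{L_A}_p\le\alpha\norm{L_{A^*}}_p$ for every $p\in[1,\infty]$ and every
assignment $A^*$. Merging nonnegative coordinates by addition cannot decrease an
$\ell_p$-norm, so every assignment $A^*$ satisfies
\begin{equation}\label{eq:weights}
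  W\le\norm{w}_p\le\norm{L_{A^*}}_p .
\end{equation}

\subparagraph{The distributed models.} Vertices exchange messages with their
neighbors in synchronous rounds and may compute freely in between. A message has
$O(\log n)$ bits in \congest and any length in \local, so a \congest algorithm is
also a \local algorithm. As in~\cite{ABL20}, each vertex starts out knowing $n$,
$W$, and its own part of the input. ``With high probability'' means with
probability at least $1-n^{-a}$, for any constant $a>0$ fixed in advance.

\subparagraph{Bounding the weights.} We rescale as in~\cite{ABL20}. Round every
weight up to a multiple of $u=W/(100n)$. This adds at most $nu=W/100$ to any
$\ell_p$-norm of any assignment, which by~\eqref{eq:weights} is a factor of at
most $1.01$. After division by $u$, the weights are integers between $1$ and
$100n$. Since $1.01\cdot 7.9<8$, \emph{we assume from now on that $W\le 100n$
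and aim for the ratio $7.9$.}

\section{A Structural Lemma}\label{sec:structure}

Let $h$ be a positive vector indexed by $S$, which we think of as estimating the
loads. For each client $c$ and each edge $cs$, define
\[
  Z_h(c)=\sum_{s'\in N(c)}h(s')^{-K},\qquad
  x_h(cs)=\frac{h(s)^{-K}}{Z_h(c)} .
\]
The fractions $x_h(cs)$ of a client sum to one. The load they put on server $s$
is
\[
  L_h(s)=\sum_{c\in N(s)}w(c)\,x_h(cs).
\]
Estimates that are nearly correct give loads that are nearly optimal.

\begin{lemma}\label{lem:structure}
If $d(L_h,h)\le\eps$, then $\norm{L_h}_p\le e^{4\eps}\norm{L_{A^*}}_p$ for every
assignment $A^*$ and every $p\in[1,\infty]$.
\end{lemma}

\begin{proof}
Suppose first that $p\le P$, and put $\theta=(p-1)/K\in[0,1/P]$. The function
$z\mapsto z^\theta$ is concave, and $Z_h(c)\ge h(A^*(c))^{-K}$. Hence every
client $c$ satisfies
\[
  \sum_{s\in N(c)}x_h(cs)\,h(s)^{p-1}
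  \le\Bigl(\sum_{s\in N(c)}x_h(cs)\,h(s)^{K}\Bigr)^{\theta}
  =\Bigl(\frac{|N(c)|}{Z_h(c)}\Bigr)^{\theta}
  \le n^{\theta}\,h(A^*(c))^{p-1}.
\]
Here $n^\theta\le e^\eps$. Multiplying by $w(c)$ and summing over $c$ gives the
middle inequality in
\[
  e^{-\eps}\norm{h}_p^p
  \le\sum_{s}L_h(s)\,h(s)^{p-1}
  \le e^{\eps}\sum_{s}L_{A^*}(s)\,h(s)^{p-1}
  \le e^{\eps}\norm{L_{A^*}}_p\norm{h}_p^{p-1}.
\]
The first inequality is the hypothesis, and the last is H\"older's. Thus
$\norm{L_h}_p\le e^\eps\norm{h}_p\le e^{3\eps}\norm{L_{A^*}}_p$.

For $P<p\le\infty$, the case $p=P$ yields
\[
  \norm{L_h}_p\le\norm{L_h}_P\le e^{3\eps}\norm{L_{A^*}}_P
  \le e^{3\eps}n^{1/P}\norm{L_{A^*}}_\infty\le e^{4\eps}\norm{L_{A^*}}_p .
  \qedhere
\]
\end{proof}

\section{Fractional Load Balancing}\label{sec:fractional}

To meet the hypothesis of Lemma~\ref{lem:structure}, each server repeatedly
replaces its estimate by
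\begin{equation}\label{eq:update}
  (\Phi h)(s)=\bigl(h(s)^K L_h(s)\bigr)^{1/(K+1)}
  =\Bigl(\sum_{c\in N(s)}\frac{w(c)}{Z_h(c)}\Bigr)^{1/(K+1)} .
\end{equation}
Algorithm~\ref{alg:estimate} carries this out, sending rounded logarithms to keep
messages short. Its precision and its number of iterations are
\[
  \delta=\frac{\eps}{4(K+1)^2},\qquad
  T=\Bigl\lceil (K+1)\ln\frac{2\ln(100n^2)}{\eps}\Bigr\rceil
  =O(\log^2 n\log\log n).
\]

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Estimating the loads. Here $[z]$ is a multiple of $\delta$ nearest to $z$.}
\label{alg:estimate}
set $h_0(s)=1$ for every server $s$\;
\For{$t=0,\dots,T-1$}{
  each client $c$ sends $y(c)=\bigl[\ln(w(c)/Z_{h_t}(c))\bigr]$ to its neighbors\;
  each server $s$ sets
  $\ln h_{t+1}(s)=\bigl[\frac{1}{K+1}\ln\sum_{c\in N(s)}e^{y(c)}\bigr]$ and sends
  it to its neighbors\;
}
\end{algorithm}

\begin{lemma}\label{lem:estimate}
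Algorithm~\ref{alg:estimate} takes $O(T)$ rounds in the \congest model, and
$h=h_T$ satisfies $d(L_h,h)\le\eps$.
\end{lemma}

\begin{proof}
Let $\gamma=K/(K+1)$. For positive vectors $g$ and $h$, the sums $Z_g(c)$ and
$Z_h(c)$ are within a factor $e^{Kd(g,h)}$ of each other. The second and first
expressions in~\eqref{eq:update} therefore give, respectively,
\[
  d(\Phi g,\Phi h)\le\gamma\,d(g,h)
  \qquad\text{and}\qquad
  d(L_h,h)=(K+1)\,d(\Phi h,h).
\]
Let $r_t=d(\Phi h_t,h_t)$. The two roundings in an iteration cost at most
$\delta/2$ each, so $d(\Phi h_t,h_{t+1})\le\delta$ and
$d(h_{t+1},h_t)\le r_t+\delta$. It follows that
\[
  r_{t+1}\le d(\Phi h_{t+1},\Phi h_t)+d(\Phi h_t,h_{t+1})\le\gamma r_t+2\delta,
\]
and so $r_t\le\gamma^t r_0+2(K+1)\delta$. All loads $L_{h_0}(s)$ lie between
$1/n$ and $100n^2$, which gives $(K+1)r_0\le\ln(100n^2)$. Hence
\[
  d(L_{h_T},h_T)=(K+1)r_T\le e^{-T/(K+1)}\ln(100n^2)+2(K+1)^2\delta\le\eps .
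\]
Finally, $\ln h_t(s)$ changes by at most $r_t+\delta=O(\log n)$ per iteration.
Every message is thus a multiple of $\delta$ of absolute value at most
$\polylog(n)$, and it fits in $O(\log n)$ bits.
\end{proof}

\section{Weighted Load Balancing}\label{sec:weighted}

It remains to turn the fractions $x_h$ into an assignment. We do this first in
the distributed setting and then sequentially.

\subsection{An 8-approximation in the \texorpdfstring{\congest}{CONGEST} model}

\begin{theorem}\label{thm:main}
Suppose that every vertex knows $n$ and $W$. There is a randomized \congest
algorithm for weighted load balancing that runs in $O(\log^2 n\log\log n)$ rounds
and outputs an all-norm $8$-approximation with high probability.
\end{theorem}

\subparagraph{Tickets and slots.} Let $h=h_T$ come from
Algorithm~\ref{alg:estimate}. Client $c$ places $\lfloor 6n\,x_h(cs)\rfloor$
\emph{tickets} on each neighbor $s$. Each floor loses less than one ticket, so
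$c$ has at least $5n$ tickets in total. The weight of a ticket is the weight of
its owner. Each server lists its tickets from heaviest to lightest, keeping those
of one client together. It cuts the list into consecutive \emph{slots} of $n$
tickets, of which only the last may be shorter. Algorithm~\ref{alg:round} looks
for one ticket per client with no two in the same slot.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Rounding. All draws are independent and made with replacement.}
\label{alg:round}
each client draws one of its tickets uniformly at random\;
\For{steps $1,\dots,R$}{
  in each slot, the server pairs up the clients whose current tickets lie there,
  leaving at most one unpaired\;
  each paired client replaces its current ticket by a new uniform draw\;
}
each client $c$ lets $A(c)$ be the server of its current ticket\;
\end{algorithm}

\begin{claim}\label{clm:slots}
If every client selects one of its tickets and no two selected tickets share a
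slot, then the resulting assignment $A$ satisfies
$\norm{L_A}_p\le\norm{w}_p+6\norm{L_h}_p$ for all $p\in[1,\infty]$.
\end{claim}

\begin{proof}
Let $f(s)$ be the weight of the ticket selected in the first slot of $s$, or $0$
if there is none. The nonzero entries of $f$ belong to distinct clients, so
$\norm{f}_p\le\norm{w}_p$. A ticket selected in a later slot weighs at most the
average of the $n$ tickets in the slot before it. Therefore
\[
  L_A(s)\le f(s)+\frac1n\sum_{c\in N(s)}w(c)\lfloor 6n\,x_h(cs)\rfloor
  \le f(s)+6L_h(s),
\]
and the triangle inequality finishes the proof.
\end{proof}

\begin{claim}\label{clm:resample}
The probability that some pair is formed in step $R$ is at most $n(4/5)^R$.
\end{claim}

\begin{proof}
Make all draws in advance, and let $X(c,j)$ be the slot of the $j$th draw of
$c$. For a pair $b=\{c,c'\}$ of distinct clients, let
$q(b)=\Pr[X(c,1)=X(c',1)]$. A slot has at most $n$ tickets and a client has at
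least $5n$, so $\sum_{c'}\Pr[X(c',1)=\sigma]\le1/5$ for each slot $\sigma$.
Averaging over $\sigma=X(c,1)$ gives
\begin{equation}\label{eq:collision}
  \sum_{b\ni c}q(b)\le\frac15\qquad\text{for every client }c.
\end{equation}
A \emph{witness} of length $k$ is a sequence $M_1,\dots,M_k$ of nonempty sets of
disjoint pairs of clients such that $|M_1|=1$ and every pair in $M_{i+1}$ meets
a pair in $M_i$.

\smallskip
\emph{A long run yields a witness.} Call the forming of a pair in a given step a
\emph{clash}, and suppose that step $R$ has a clash $\kappa$. A \emph{chain} is a
sequence of clashes in strictly increasing steps that ends at $\kappa$ and in
which consecutive clashes share a client. If some chain starts at a given clash,
the \emph{depth} of that clash is the largest number of clashes in such a chain.
Let $M_i$ consist of the pairs of the clashes of depth $i$. By definition,
\begin{itemize}
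\item[$(*)$] if a clash has depth $i$, then every earlier clash of either of its
clients has depth greater than $i$.
\end{itemize}
A client clashes at most once per step, so $(*)$ shows that the pairs in $M_i$
are disjoint. A clash of depth $i+1$ shares a client with one of depth $i$,
namely its successor in a longest chain. Moreover, a clash in step $t>1$ shares
a client with a clash in step $t-1$. Otherwise its two clients would both have
been left unpaired in the same slot in step $t-1$. So some chain has $R$ clashes,
and $M_1,\dots,M_R$ is a witness.

\smallskip
\emph{Each witness is unlikely.} Fix a witness of length $R$, and let $j(c,i)$ be
the number of sets among $M_i,\dots,M_R$ in which client $c$ appears. Suppose
that the run yields this witness. By $(*)$, a pair $\{c,c'\}\in M_i$ is then the
$j(c,i)$th clash of $c$ and the $j(c',i)$th clash of $c'$. A client holds its
$j$th draw at its $j$th clash, so
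\[
  X\bigl(c,j(c,i)\bigr)=X\bigl(c',j(c',i)\bigr)
  \qquad\text{for all $i$ and all }\{c,c'\}\in M_i .
\]
These equations are determined by the witness, and no draw occurs in them twice.
They hold together with probability $\prod_{i}\prod_{b\in M_i}q(b)$.

\smallskip
\emph{Summing over witnesses.} Let $\Sigma_k$ be the sum of
$5^{|M_k|}\prod_{i\le k}\prod_{b\in M_i}q(b)$ over all witnesses of length $k$.
The probability in the claim is at most $\Sigma_R$, and $\Sigma_1\le n/2$
by~\eqref{eq:collision}. Given $M_k$, any possible $M_{k+1}$ can be listed without
repetition by letting each of the $2|M_k|$ clients in $M_k$ name at most one pair
that contains it. Using~\eqref{eq:collision} and $|M_k|\ge1$, we get
\[
  \sum_{M_{k+1}}\ \prod_{b\in M_{k+1}}5q(b)
  \le\prod_{c\in\bigcup M_k}\Bigl(1+\sum_{b\ni c}5q(b)\Bigr)
  \le4^{|M_k|}\le\frac45\cdot5^{|M_k|}.
\]
Hence $\Sigma_{k+1}\le\frac45\Sigma_k$, and
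$\Sigma_R\le\frac n2(4/5)^{R-1}\le n(4/5)^R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale the weights as in Section~\ref{sec:prelim}. Run
Algorithm~\ref{alg:estimate}, and then Algorithm~\ref{alg:round} with
$R=\lceil5(a+1)\ln n\rceil$. To set up the slots, each client tells each neighbor
its weight and the number of tickets it places there. In a step, a client sends
the index of its current ticket to that ticket's server and gets one bit back.
All these messages have $O(\log n)$ bits, so by Lemma~\ref{lem:estimate} the total
number of rounds is $O(T+R)=O(\log^2 n\log\log n)$.

By Claim~\ref{clm:resample}, with probability at least $1-n^{-a}$ no pair is
formed in step $R$, and then the final tickets lie in distinct slots. In that
case Claim~\ref{clm:slots}, inequality~\eqref{eq:weights}, and
Lemmas~\ref{lem:structure} and~\ref{lem:estimate} give
\[
  \norm{L_A}_p\le\norm{w}_p+6\norm{L_h}_p
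  \le(1+6e^{4/30})\norm{L_{A^*}}_p\le7.9\,\norm{L_{A^*}}_p
\]
for every $p\in[1,\infty]$ and every assignment $A^*$. For the original weights,
the ratio is at most $8$.
\end{proof}

\subsection{A deterministic sequential algorithm}

A sequential algorithm can find tickets in distinct slots without randomness,
using the Euler partitions of Gabow~\cite{Gab76}.

\begin{corollary}\label{cor:sequential}
If real arithmetic, including $\exp$, $\ln$ and floor, has unit cost, then an
all-norm $8$-approximation for weighted load balancing can be computed
deterministically in $O(m\log^2 n\log\log n)$ time.
\end{corollary}

\begin{proof}
Algorithm~\ref{alg:estimate} takes $O(mT)$ time. Form a bipartite multigraph
between clients and slots with one edge per ticket, and store parallel edges as
multiplicities. There are $O(n)$ slots, and a client's tickets on a server are
consecutive. So there are $O(m)$ distinct edges, and they can be listed in
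$O(m\log n)$ time. Let $D$ be the power of two in $[n,2n)$, and discard tickets
until every client has degree exactly $D$. Every slot has degree at most $D$.

While $D>1$, we halve $D$ and keep both degree conditions. Take one copy of each
edge of odd multiplicity. Orient these edges so that in-degree and out-degree
differ by at most one at every vertex. This can be done by joining the vertices
of odd degree to a dummy vertex and following Euler tours. Now halve all
multiplicities, rounding an odd one up exactly when its edge points toward the
slot. Every degree is halved up to rounding, so clients have degree $D/2$ and
slots have degree at most $D/2$. Each halving takes $O(m)$ time. When $D=1$, the
clients hold tickets in distinct slots, and the ratio follows as in the proof of
Theorem~\ref{thm:main}.
\end{proof}

\end{document}
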